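# Recovering from Biased Data by Pooling the Groups: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Stangl showed that error minimization under the Equal Opportunity constraint recovers the Bayes optimal classifier from data in which one group is under-sampled and mislabeled, provided that two inequalities hold. This is the main theorem of Chapter 2 of Stangl's thesis, *Fairness, Accuracy, and Unreliable Data*. We derive it from a single identity. On classifiers satisfying Equal Opportunity, the biased objective is a cost-sensitive objective for the true labels under an explicit mixture of the two groups, so it can be optimized point by point. The proof uses only linearity of expectation and covers the full parameter range. Uniqueness and tightness follow from the same identity.

## 1 Introduction

A classifier used for hiring or lending is trained on records that may describe one demographic group less faithfully than another. Qualified members of that group may be missing from the records, or may be recorded as unqualified. Empirical Risk Minimization (ERM) can then reject the whole group, however much data it is given.

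Blum and Stangl [2, 8] proved that a fairness constraint can repair this. In their model, a learner who must equalize true positive rates finds the classifier that is most accurate on the *true* distribution, without knowing how much bias is present. This note gives a direct explanation of why.

### 1.1 Summary of Results

We reprove the recovery theorem (Theorem 4.1) with its original hypotheses. The two inequalities in that theorem have the form $c_1>0$ and $c_2>0$. We exhibit a mixture $\mu$ of the two groups such that, among classifiers $h$ satisfying **Equal Opportunity**, minimizing biased error is the same as maximizing

$$c_1\,P_\mu(h=1,\ h^*=1)\;-\;c_2\,P_\mu(h=1,\ h^*=0),$$

where $h^*$ is the Bayes optimal classifier. When both coefficients are positive, the maximizer is $h=h^*$.

The whole proof is in Section 4.1. Section 4.2 verifies tightness. Section 4.3 applies the same calculation to bounded label noise and to approximately fair classifiers.

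### 1.2 Related Work

We know of two earlier proofs.

The original proof [2, Theorem 4.1], reproduced in [8], has four lemmas. It checks that $h^*$ is fair. It then modifies a competing classifier until, in each group, it deviates from $h^*$ in only one direction, and shows that the two deviations match. Finally, it interpolates between $h^*$ and the constant classifiers, whose errors are compared using a table of eight events.

The proof of Sharma and Deshpande [7] writes the biased regression function as a linear fractional transformation of the true one. It applies the characterization of optimal fair classifiers by group-dependent thresholds [3, 6], and then locates the optimal Lagrange multiplier by ruling out cases. That paper also establishes necessity of the conditions, an extension to Massart noise, and results for general hypothesis classes under a robustness assumption.

The proof below never modifies a classifier. It needs no threshold characterization, no existence theorem for a multiplier, and no case analysis on the competitor.

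Several of its ingredients are known. The invariance of true positive rates under the bias appears in [2] and is stated for all classifiers in [7]. Pointwise optimization of a cost-sensitive objective is classical [4]. Turning fairness constraints [5] into costs through a Lagrangian is the method of [1, 6], and our substitution can be read as one explicit choice of multiplier. What we add is the choice of mixture that gives *both groups the same costs*, which makes the remaining steps of the earlier proofs unnecessary.

## 2 Model

We use the model of [2, 8]. As there, ERM is analyzed in the infinite sample limit.

### 2.1 True Label Generation

An individual $x\in\mathcal X$ is drawn from $\mathcal D=(1-r)\mathcal D_A+r\mathcal D_B$, where $r\in(0,1)$ and $\mathcal D_A,\mathcal D_B$ are the distributions of Groups $A$ and $B$. Group membership is a coordinate of $x$, so a classifier $h$ is a pair $(h_A,h_B)$.

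The classifier $h^*:\mathcal X\to\{0,1\}$ belongs to the learner's hypothesis class and accepts the same fraction $p\in(0,1]$ of each group. Given $x$, the true label $y$ equals $h^*(x)$ with probability $1-\eta$ and $1-h^*(x)$ otherwise, where $\eta\in[0,1/2)$. Thus $h^*$ is Bayes optimal, and both groups have base rate

$$q=p(1-\eta)+(1-p)\eta>0.$$

For any distribution $\mu$ on $\mathcal X$, let $P_\mu$ denote probability when $x\sim\mu$ and $y$ is its true label. Write

$$\mathrm{TP}_\mu(h)=P_\mu(h=1,\ y=1),\qquad \mathrm{FP}_\mu(h)=P_\mu(h=1,\ y=0).$$

These are joint probabilities, so they are linear in $\mu$. We use subscripts $A$ and $B$ for $\mathcal D_A$ and $\mathcal D_B$. Classifiers may be randomized, in which case probabilities include their coins.

### 2.2 Biased Training Data

Examples from Group $A$ are always kept, with their true labels. Examples from Group $B$ pass through two stages, each using fresh randomness.

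1. **Under-Representation Bias.** A positive example is kept with probability $\beta_{POS}\in(0,1]$, and a negative example with probability $\beta_{NEG}\in(0,1]$.
2. **Labeling Bias.** A positive example that was kept is relabeled as negative with probability $\nu\in[0,1)$.

The *biased distribution* is the law of $x$ and its observed label $\tilde y$, conditioned on the example being kept. Let $Z\in(0,1]$ be the probability of being kept, and let $\mathrm{err}(h)$ be the error of $h$ on the biased distribution.

### 2.3 Fairness Intervention

**Definition 2.1** ([5])**.** A classifier $h$ satisfies **Equal Opportunity** on the biased distribution if, under that distribution,

$$P(h=1\mid \tilde y=1,\ x\in A)=P(h=1\mid \tilde y=1,\ x\in B).$$

We call such a classifier *fair*. The learner minimizes $\mathrm{err}$ over the fair classifiers in its class. The all-negative classifier $h^0$ and the all-positive classifier $h^1$ are both fair.

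## 3 Recovery Behavior

We first describe the argument informally. Start from $h^0$ and ask what the learner earns by accepting an individual. It removes an error if the individual is recorded as positive, and adds one if the individual is recorded as negative. The expected earnings are as follows.

| | True positive | True negative |
|---|---|---|
| Group $A$ | $+1$ | $-1$ |
| Group $B$ | $\beta_{POS}(1-\nu)-\beta_{POS}\,\nu=\beta_{POS}(1-2\nu)$ | $-\beta_{NEG}$ |

*Table 1: Expected reduction in training errors from accepting one individual.*

Plain ERM can go wrong because the ratio of reward to penalty is distorted in Group $B$. A fair classifier, however, accepts the same fraction of true positives in both groups. We may therefore move reward from one group to the other without changing its total earnings. We divide the reward in proportion to the penalties, after which the two groups face the same problem.

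## 4 Main Results

**Theorem 4.1** (Blum and Stangl [2, 8])**.** *In the model of Section 2, suppose that*

$$c_1:=(1-r)(1-2\eta)+r\big((1-\eta)\beta_{POS}(1-2\nu)-\eta\beta_{NEG}\big)>0,\tag{1}$$

$$c_2:=(1-r)(1-2\eta)+r\big((1-\eta)\beta_{NEG}-\eta\beta_{POS}(1-2\nu)\big)>0.\tag{2}$$

*Then $h^*$ is fair, and every fair classifier $h$ has $\mathrm{err}(h)\ge\mathrm{err}(h^*)$, with equality only if $P_{\mathcal D}(h\ne h^*)=0$. Hence Equal Opportunity constrained ERM recovers $h^*$.*

The competitor $h$ need not belong to the hypothesis class.

### 4.1 Proof of Main Theorem

*The constraint.* A Group $B$ example is observed as positive exactly when it is truly positive, kept, and not relabeled. Given $y=1$, this has probability $\beta_{POS}(1-\nu)>0$, whatever $x$ is. So the biased true positive rate in group $g\in\{A,B\}$ is $\mathrm{TP}_g(h)/q$, and

$$h\text{ is fair}\iff \mathrm{TP}_A(h)=\mathrm{TP}_B(h).\tag{3}$$

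For $h^*$, both sides equal $p(1-\eta)$. Thus $h^*$ is fair.

*The objective.* Minimizing $\mathrm{err}(h)$ is the same as maximizing the gain $G(h)=Z\cdot(\mathrm{err}(h^0)-\mathrm{err}(h))$. This is the probability that a draw is kept and accepted with $\tilde y=1$, minus the probability that it is kept and accepted with $\tilde y=0$. By Table 1,

$$G(h)=(1-r)\big(\mathrm{TP}_A-\mathrm{FP}_A\big)+r\big(\beta_{POS}(1-2\nu)\,\mathrm{TP}_B-\beta_{NEG}\,\mathrm{FP}_B\big).\tag{4}$$

*Pooling the groups.* Define the total reward, the total penalty, and a mixture of the groups by

$$a=1-r+r\beta_{POS}(1-2\nu),\qquad b=1-r+r\beta_{NEG},\qquad \mu=\frac{(1-r)\,\mathcal D_A+r\beta_{NEG}\,\mathcal D_B}{b}.$$

In this notation $c_1=(1-\eta)a-\eta b$ and $c_2=(1-\eta)b-\eta a$.

By the choice of $\mu$, the false positive terms in (4) sum to $-b\,\mathrm{FP}_\mu$. If $h$ is fair, then $\mathrm{TP}_A=\mathrm{TP}_B=\mathrm{TP}_\mu$ by (3), so the true positive terms sum to $a\,\mathrm{TP}_\mu$. A point is truly positive with probability $1-\eta$ where $h^*=1$, and with probability $\eta$ where $h^*=0$. Hence every fair $h$ satisfies

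$$\boxed{\,G(h)=a\,\mathrm{TP}_\mu(h)-b\,\mathrm{FP}_\mu(h)=c_1\,P_\mu(h=1,\ h^*=1)-c_2\,P_\mu(h=1,\ h^*=0).\,}\tag{5}$$

Since $c_1,c_2>0$, the right side is largest exactly when $P_\mu(h\ne h^*)=0$. Both groups have positive weight in $\mu$, so this is equivalent to $P_{\mathcal D}(h\neq h^*)=0$. $\blacksquare$

### 4.2 Verification That the Conditions Are Tight

The derivation of (5) did not use the signs of $c_1$ and $c_2$. It therefore also gives the converse noted in [2, 7].

**Corollary 4.2.** *If (1) fails, then $h^0$ minimizes biased error among fair classifiers. If (2) fails, then $h^1$ does.*

*Proof.* We have $\eta c_1+(1-\eta)c_2=(1-2\eta)b>0$, so at least one coefficient is positive. If $c_1\le0<c_2$, then (5) is maximized by rejecting everyone. If $c_2\le0<c_1$, it is maximized by accepting everyone. $\blacksquare$

For $p<1$, conditions (1) and (2) are thus necessary and sufficient for $h^*$ to be the unique fair minimizer, up to null sets. For $p=1$ we have $h^*=h^1$ almost surely, and only (1) is needed.

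### 4.3 Bounded Noise and Approximate Fairness

The same calculation gives the Massart noise extension of Sharma and Deshpande [7]. We list fairness of $h^*$ as a hypothesis, since recovery is impossible without it.

**Corollary 4.3.** *Let the probability that $y\ne h^*(x)$ depend on $x$ and be at most $\eta$. Suppose that the groups have the same base rate $q>0$, that $h^*$ is fair, and that (1) and (2) hold. Then the conclusion of Theorem 4.1 holds.*

*Proof.* Equations (3), (4) and the first equality of (5) are unchanged. With $\pi(x)=P(y=1\mid x)$, they give, for fair $h$,

$$G(h)=\mathbb E_\mu\big[h(x)\,\big((a+b)\pi(x)-b\big)\big].$$

Now $a+b=(c_1+c_2)/(1-2\eta)>0$. So the factor multiplying $h(x)$ is at least $c_1$ where $h^*=1$, and at most $-c_2$ where $h^*=0$. The maximizer is again $h^*$, uniquely up to null sets. $\blacksquare$

A learner with a finite sample meets the constraint and minimizes the error only approximately. Recovery is stable under both relaxations.

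**Corollary 4.4.** *Assume the hypotheses of Theorem 4.1, and let $\epsilon,\gamma\ge0$. Suppose that the biased true positive rates of $h$ differ by at most $\gamma$ and that $\mathrm{err}(h)\le\mathrm{err}(h^*)+\epsilon$. Then*

$$P_{\mathcal D}(h\ne h^*)\le\frac{\epsilon+2r\gamma}{\beta_{NEG}\,\min(c_1,c_2)}.$$

*Proof.* For an arbitrary classifier, (4) gives

$$G(h)-\big(a\,\mathrm{TP}_\mu-b\,\mathrm{FP}_\mu\big)=\frac{1-r}{b}\,(b-a)\,(\mathrm{TP}_A-\mathrm{TP}_B).$$

This is at most $2r\gamma$ in absolute value, because $1-r\le b$, $|b-a|\le2r$ and $|\mathrm{TP}_A-\mathrm{TP}_B|\le q\gamma\le\gamma$. The second equality of (5) holds for all classifiers, and $G(h^*)-G(h)\le Z\epsilon\le\epsilon$. Therefore

$$c_1\,P_\mu(h=0,\ h^*=1)+c_2\,P_\mu(h=1,\ h^*=0)\le\epsilon+2r\gamma.$$

Finally, $b\le1$ and $\beta_{NEG}\le 1$ imply $\mu\ge\beta_{NEG}\,\mathcal D$ as measures, which gives the bound. $\blacksquare$

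## 5 Discussion

Identity (5) describes what Equal Opportunity does to biased data. The bias changes the relative value of positives and negatives in Group $B$, and the constraint averages that change with the undistorted values in Group $A$. What remains is a single cost ratio $a/b$. Conditions (1) and (2) say exactly that

$$\frac{\eta}{1-\eta}<\frac ab<\frac{1-\eta}{\eta},$$

with the upper bound read as $\infty$ when $\eta=0$. In other words, the averaged distortion must be too small to reverse the optimal decision at any point.

The argument relies on the bias treating all positives in a group alike, and likewise all negatives. If the chance of being dropped or mislabeled depends on the features, then (3) and (4) can fail, and a different analysis is needed.
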